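# When Is a Nonlinear Observer an Exact Minimum-Energy Filter?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kalman–Bucy–Koopman (KBK) filter solves Mortensen's minimum-energy estimation problem exactly by adapting a quadratic process-noise energy to the dynamics. It needs global principal Koopman eigenfunctions whose span contains the output. This paper allows any uniformly convex energy of bounded curvature and asks which time-invariant, full-order observers are then *exact*, meaning that they propagate the value function from a matched family of priors for every measurement record.

Consider systems of linear growth with an equilibrium, and observers that converge to it and have a controllable linearization there. We prove that every exact observer is a linear filter in the principal eigenfunctions of its own drift. Under uniform bounds on the priors, exactness is equivalent to a convexity condition on two scalar potentials. If moreover the energy is quadratic and the equilibrium is exponentially stable, only the stationary KBK filter remains.

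Nearly quadratic energies behave very differently. Take any strongly differentially observable system, written in its (possibly lifted) observability coordinates and suitably extended outside a prescribed compact set. In the high-gain regime it has an exact linear filter for an energy within a factor $1\pm\varepsilon$ of a Gaussian one. With one output only the process-noise energy changes. With several outputs the energy also couples the process and measurement noises. Multistable and chaotic dynamics are included.

## I. Introduction

For linear systems the Kalman–Bucy filter [1] plays two roles. It is a finite-dimensional observer, and it solves a least-squares problem over all trajectories that could explain the data. For nonlinear systems these roles separate. Mortensen's estimator [2], [3] keeps the variational problem, but its state is the solution of a Hamilton–Jacobi (HJ) equation. Nonlinear observers stay finite dimensional, but are designed for convergence rather than optimality. Filters that do both, such as the Beneš filter in the stochastic theory [4], are exceptional [5].

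Koopman eigenfunctions give coordinates in which nonlinear dynamics become linear [6], and they have been used for observer synthesis [7]. Vaidya [8] recently showed that they can restore optimality as well. If the process noise is measured in the flat metric of the principal eigenfunctions, and the output is a linear combination of them, then the HJ equation reduces to Riccati equations. The resulting KBK filter has two limitations, both discussed in [8]. Exactness is obtained only for outputs in the span of the principal eigenfunctions, and these eigenfunctions cannot serve as coordinates on a region with several equilibria.

We take from [8] the idea that the noise energy may be adapted to the system, and determine what this freedom can achieve. Two changes are needed. The eigenfunctions should be those of the observer's drift instead of the plant's, and the quadratic value function should be replaced by a Bregman divergence.

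Several ingredients have precedents. A linear filter followed by a nonlinear readout is a Kazantzis–Kravaris–Luenberger (KKL) observer [9], and its path-integral and high-gain constructions appear in Andrieu and Praly [10]. Galimberti et al. [11] tune such observers to match the Mortensen estimator to first order, and Breiten, Ramme and Schröder [12] construct higher-order local approximations of that estimator. Our statements are exact and hold for measurements of any size.

The inverse question goes back to Kalman [13] for linear regulators and was studied by Freeman and Kokotović [14] for nonlinear ones. Hassibi, Hajar and Ghane [15] use Bregman costs to obtain exact nonlinear controllers for linear plants. Exact Bayesian filters have also been obtained by changing the model, for instance through an observation-dependent drift [16].

The contributions of this paper are as follows.

- Theorem 1 gives a class of exact filters and smoothers that contains the stationary KBK filter.
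- Theorem 2 shows that every exact observer is a KKL observer, under the growth, convergence and controllability conditions of Assumption 1.
- Under additional uniform bounds on the priors, Theorem 3 shows that Theorem 1 produces all exact observers. Theorem 4 then shows that the spanning condition of [8] is necessary for quadratic energies and exponentially stable equilibria.
- Theorems 5 and 6 remove both limitations of [8] for strongly differentially observable systems on compact sets, at high gain, through an arbitrarily small relative change of the energy.

## II. Preliminaries and Notations

**Notations.** $Dg$ is the Jacobian of $g$. Partial derivatives are written as subscripts, and $V_{\mu x}$ is the Jacobian of the gradient $V_\mu$ with respect to $x$. We write $|z|_G^2=z^\top Gz$. For a convex function $U$, the conjugate is $U^*$ and the Bregman divergence is
$$\mathcal D_U(\theta,\tau)=U(\theta)-U(\tau)-\nabla U(\tau)\cdot(\theta-\tau).$$
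We call $U$ *pinched* if $U-\frac a2|\cdot|^2$ and $\frac b2|\cdot|^2-U$ are convex for some $0<a\le b$. Then $\nabla U$ is a bi-Lipschitz bijection, and $U^*$ is pinched with constants $1/b$ and $1/a$.

### A. Koopman Eigenfunctions and Observers

Consider the system
$$\dot x=f(x)+w,\qquad y=h(x)+v,\qquad x\in\mathbb R^n,\ y\in\mathbb R^p,\tag{1}$$
and the observer
$$\dot{\hat x}=f(\hat x)+K(\hat x)\big(y-h(\hat x)\big),\qquad \hat x(0)=\mu.\tag{2}$$
Its drift is $F=f-Kh$. Suppose that a diffeomorphism $T$ and constant matrices $A,B$ satisfy
$$DT\,F=AT,\qquad DT\,K=B.\tag{3}$$
The first equation says that $T$ is a vector of principal Koopman eigenfunctions of $F$, up to a linear change of basis. Equivalently,
$$DT\,f=AT+Bh,\qquad K=(DT)^{-1}B.\tag{4}$$
In the coordinate $\theta=T(\hat x)$, the observer is the linear filter $\dot\theta=A\theta+By$.

### B. Minimum-Energy Estimation

We normalize the measurement covariance to the identity. An energy $\ell(x,w)\ge0$ is *admissible* if it is continuous, $\ell(x,0)=0$, and $\ell(x,\cdot)$ is pinched with constants $a,b$ independent of $x$. Its conjugate in $w$ is $\ell^*(x,q)$.

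For a prior $V_0$ and a continuous record $y$, the value function is
$$\mathcal V(x,t)=\inf\Big\{V_0(x(0))+\int_0^t\Big[\ell(x,w)+\tfrac12|y-h(x)|^2\Big]ds\Big\}.\tag{5}$$
The infimum is over absolutely continuous paths with $x(t)=x$, and $w=\dot x-f(x)$. The minimum-energy estimate is the minimizer of $\mathcal V(\cdot,t)$.

**Definition 1.** A *family of priors* is a function $V(x,\mu)\ge0$ that vanishes exactly when $x=\mu$, such that $V$ and $V_\mu$ are $C^1$ and $V_{\mu\mu}(\mu,\mu)\succ0$. The observer (2) is *exact* for $\ell$ and $V$ if, for every $\mu$ and every continuous $y$, its solution exists for all $t\geq 0$ and the value function with prior $V(\cdot,\mu)$ is
$$\mathcal V(x,t)=V(x,\hat x(t))+c(t)\tag{6}$$
for some $C^1$ function $c$. We call the observer *exact* if this holds for some admissible $\ell$ and some $V$.

### C. Special Case: The Kalman–Bucy–Koopman Filter

Suppose that $\Phi$ is a diffeomorphism with $D\Phi\,f=\Lambda\Phi$ and $h=C\Phi$, and that $P,R\succ0$ satisfy
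$$\Lambda^\top P+P\Lambda+PRP-C^\top C=0.\tag{7}$$
By [8, Theorem 1], (6) holds with
$$\ell=\tfrac12|D\Phi\,w|^2_{R^{-1}},\qquad V=\tfrac12|\Phi(x)-\Phi(\mu)|_P^2,\qquad K=(D\Phi)^{-1}P^{-1}C^\top .$$
We call this observer the *stationary KBK filter*.

## III. Exact Observers via the HJ Formulation

We first construct a class of exact observers. We then show that its two ingredients, linearity and convexity, are necessary. Finally we specialize to quadratic energies.

### A. A Filter with Bregman Value Function

**Theorem 1.** *Let $T$ be a bi-Lipschitz $C^2$ diffeomorphism of $\mathbb R^n$ satisfying (4). Suppose that there is a pinched $W\in C^2$ such that*
$$h=B^\top\nabla W\circ T,\qquad\text{and}\qquad U(\theta):=-\nabla W(\theta)\cdot A\theta-\tfrac12|B^\top\nabla W(\theta)|^2\ \text{ is pinched}.\tag{8}$$
*Put $\Psi=\nabla W\circ T$ and $V(x,\mu)=\mathcal D_W(T(\mu),T(x))$, and define*
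$$\ell(x,w)=U^*(u)+U(\tau)-\tau\cdot u,\qquad \tau=T(x),\quad u=\nabla U(\tau)-D\Psi(x)w.\tag{9}$$
*Then $\ell$ is admissible, $A$ is Hurwitz, and the observer is exact for $\ell$ and $V$:*
$$\boxed{\begin{aligned}&\dot\theta=A\theta+By,\qquad \theta(0)=T(\mu),\qquad \hat x=T^{-1}(\theta),\\ &\mathcal V(x,t)=\mathcal D_W\big(\theta(t),T(x)\big)+\tfrac12\int_0^t|y-h(\hat x)|^2ds.\end{aligned}}$$
*The unique minimizing path in (5) is $\Psi^{-1}(\xi)$, where*
$$\dot\xi=-A^\top\xi-\nabla U(\theta),\qquad \xi(t)=\Psi(x).$$
*If a Lipschitz function is added to the prior, every minimum-energy estimate is within $O(\|e^{At}\|)$ of $\hat x(t)$, uniformly in $y$.*

*Proof.* Fenchel's inequality gives $\ell\ge0=\ell(x,0)$. Since $D\Psi$ and its inverse are bounded, $\ell$ is admissible.

Along $\dot\theta=A\theta$ we have $\dot W\le-U\le-\alpha W+\beta$ for some $\alpha,\beta>0$. All solutions therefore end up in one fixed ball, and by linearity they tend to zero. So $A$ is Hurwitz.

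Take any path and put $\tau=T(x)$ and $\xi=\Psi(x)$. Differentiating the definition of $U$ and using (4) gives
$$D\Psi\,f=-A^\top\xi-\nabla U(\tau).\tag{10}$$
Hence $\dot\xi=-A^\top\xi-u$, with $u$ as in (9). We can write $V=W(\theta)+W^*(\xi)-\theta\cdot\xi$, which shows that $V$ is a family of priors. Its derivative along the path and the filter is
$$\begin{aligned}\dot V&=(\nabla W(\theta)-\xi)\cdot(A\theta+By)+(\theta-\tau)\cdot(A^\top\xi+u)\\ &=\tfrac12|y-h(x)|^2-\tfrac12|y-h(\hat x)|^2+U(\tau)-U(\theta)+(\theta-\tau)\cdot u,\end{aligned}$$
where (8) was used at both $\theta$ and $\tau$. The cost of the path is therefore
$$V(x(t),\hat x(t))+\tfrac12\int_0^t|y-h(\hat x)|^2ds+\int_0^t\big[U(\theta)+U^*(u)-\theta\cdot u\big]ds.\tag{11}$$
The last integrand is nonnegative and vanishes exactly when $u=\nabla U(\theta)$. This proves the formulas for $\mathcal V$ and for the minimizing path.

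For the last claim, add $e^{A^\top(t-s)}d$ to $\xi(s)$. This moves $\xi(t)$ by $d$, moves $\xi(0)$ by $e^{A^\top t}d$, and leaves $u$ unchanged. By (11), the new value function differs from $V(\cdot,\hat x(t))$ by a function that is $O(\|e^{At}\|)$-Lipschitz in $\xi$. The $\xi$-gradient of $V$ is $T(x)-\theta(t)$, so this vector is $O(\|e^{At}\|)$ at any minimizer. ∎

Choosing $T=\Phi$, $B=P^{-1}C^\top$, $A=\Lambda-BC$ and $W=\frac12|\theta|_P^2$ gives $U=\frac12|\theta|^2_{PRP}$ and recovers Section II-C. Thus (8) is a nonlinear form of the Riccati equation (7).

### B. Exact Observers Are Linear Filters

**Assumption 1.** The maps $f,h,K$ are $C^2$. The maps $f,h$ have at most linear growth and vanish at $0$. Every solution of $\dot\mu=F(\mu)$ converges to $0$. The pair $(A,B):=(DF(0),K(0))$ is controllable.

The convergence condition asks only that the observer find the state when the plant rests at the origin without noise. The plant may be unstable and may have other invariant sets. Put
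$$c_t(\mu,y)=\tfrac12\int_0^t|y-h(\hat x)|^2ds .$$

**Lemma 1.** *Let Assumption 1 hold and let the observer be exact for an admissible $\ell$ and a family $V$. Then $c(t)=c_t(\mu,y)$ in (6), and for all $x,\mu\in\mathbb R^n$ and $y\in\mathbb R^p$,*
$$V_\mu\cdot\big(F(\mu)+K(\mu)y\big)+\tfrac12|y-h(\mu)|^2+V_x\cdot f(x)+\ell^*(x,V_x)=\tfrac12|y-h(x)|^2.\tag{12}$$

*Proof.* By (6), $\mathcal V$ is $C^1$. Let $q=\mathcal V_x$ and
$$\mathcal R=\mathcal V_t+q\cdot f+\ell^*(x,q)-\tfrac12|y-h|^2.$$
Along a path on $[t-\delta,t]$, the running cost minus the increment of $\mathcal V$ equals
$$\int_{t-\delta}^t\big[\ell(x,w)+\ell^*(x,q)-q\cdot w-\mathcal R\big]ds.$$
By dynamic programming, the infimum of this quantity over paths ending at $x$ is zero.

Choosing $w=\ell^*_q(x,q)$ at the endpoint and letting $\delta\to0$ gives $\mathcal R(x,t)\le0$. Since $\mathcal V\ge0$, nearly minimizing paths have bounded $\int|w|^2$, so they stay close to $x$ when $\delta$ is small. By Fenchel's inequality, $\mathcal R(x,t)<0$ is then impossible.

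Thus $\mathcal R=0$. At $x=\hat x(t)$ both gradients of $V$ vanish, which gives $\dot c=\frac12|y-h(\hat x)|^2$. Letting $t\to0$ gives (12). ∎

Let $I$ denote the integral in (5) along a given path. Integrating (12) yields
$$V(x(0),\mu)+I-V(x(t),\hat x(t))-c_t(\mu,y)=\int_0^t\big[\ell(x,w)+\ell^*(x,q)-q\cdot w\big]ds,\tag{13}$$
where $q=V_x(x(s),\hat x(s))$. We call the path *calibrated* if $w=\ell^*_q(x,q)$, so that the right side vanishes. Write $J(t)=\partial\hat x(t)/\partial\mu$.

**Lemma 2.** *Under the hypotheses of Lemma 1, the following hold for every $y\in C^1$.*

*(a) For every $\mu$ and every initial point $x(0)$, there is a calibrated path on $[0,t]$. It satisfies*
$$V_\mu(x(0),\mu)=J(t)^\top V_\mu(x(t),\hat x(t))+\nabla_\mu c_t(\mu,y).\tag{14}$$

*(b) $A$ is Hurwitz.*

*(c) If $\mu=0$, the map $x\mapsto V_\mu(x,\hat x(t))$ is onto $\mathbb R^n$.*

*Proof.* (a) A calibrated path exists locally by Peano's theorem, and we show that it cannot escape to infinity. The partial time derivative $\mathcal V_s$ is $C^1$. Differentiating the identity $\mathcal R=0$ in time at fixed $x$ shows that, along a calibrated path,
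$$\frac{d}{ds}\mathcal V_s(x(s),s)=(y-h(x))\cdot\dot y.$$
Let $\varrho(s)=1+\max_{[0,s]}|x|$. Then $|\mathcal V_s|\le c\varrho$ for a constant $c$, and $\mathcal R=0$ gives $|q|^2/(2b)\le c\varrho^2+c\varrho|q|$. Hence $|q|$ and $|\dot x|$ are $O(\varrho)$, and Gronwall's inequality applies.

Now fix the path and vary $\mu$ in (13). The left side is nonnegative and vanishes at the given $\mu$. Its gradient vanishes there, which is (14).

(b) Let $M_0=V_{\mu\mu}(0,0)\succ0$. Since $V_\mu(x,x)=0$, we have $V_{\mu x}(0,0)=-M_0$. Expanding (12) at $x=0$, $y=0$ to second order in $\mu$ gives $\mu^\top M_0A\mu\le-|M_0\mu|^2/(2b)$, a strict Lyapunov inequality.

(c) The range of $V_\mu(\cdot,0)$ contains a neighborhood of $0$, because $V_{\mu x}(0,0)$ is invertible. By (14) with $\mu=0$ and $y=0$, this range is mapped into itself by $e^{-A^\top t}$ for all $t\ge0$. By (b) it is all of $\mathbb R^n$. For general $y$, (14) shows that the range of $V_\mu(\cdot,\hat x(t))$ contains the image of this set under an invertible affine map. ∎

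**Theorem 2.** *Under Assumption 1, every exact observer is a linear filter: there is a $C^2$ diffeomorphism $T$ of $\mathbb R^n$ that satisfies (3), with $T(0)=0$ and $DT(0)=I$. Moreover, $Dh\,K$ is symmetric at every point.*

*Proof.* Start the observer at $\mu=0$ and fix a horizon $t>1$. Let $Y=C^1([0,t],\mathbb R^p)$, and let $Y_0\subset Y$ consist of the records that vanish on $[0,1]$. The endpoint map $\mathcal E(y)=\hat x(t)$ is $C^2$, and
$$D\mathcal E(y)\delta=J(t)\langle k_y,\delta\rangle,\qquad k_y(s)=J(s)^{-1}K(\hat x(s)),\qquad \langle k,\delta\rangle=\int_0^tk\,\delta\,ds.$$
On any initial interval where $y$ vanishes, $k_y(s)=e^{-As}B$. We show that this identity persists for all later times.

*Step 1: the Hessian of $\mathcal E$ vanishes on the kernel of $D\mathcal E$.* For each $x$, the function
$$y\mapsto\mathcal V(x,t)-\tfrac12\int_0^t|y|^2=V(x,\mathcal E(y))+c_t(0,y)-\tfrac12\int_0^t|y|^2$$
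is an infimum of affine functions, by (5). It is therefore concave.

If $\langle k_y,\delta\rangle=0$, its second derivative in the direction $\delta$ equals $V_\mu(x,\mathcal E(y))\cdot D^2\mathcal E(y)[\delta,\delta]$ plus a term independent of $x$. By Lemma 2(c), this can be nonpositive for all $x$ only if $D^2\mathcal E(y)[\delta,\delta]=0$.

By polarization, $\langle\partial_\delta k_y,\delta'\rangle=0$ whenever both $\delta$ and $\delta'$ lie in the kernel. A linear functional that vanishes on the common kernel of finitely many others is a combination of them. Hence
$$\langle k_y,\delta\rangle=0\quad\Longrightarrow\quad\partial_\delta k_y=Nk_y\ \text{ for some matrix }N\text{ independent of }s.\tag{15}$$

*Step 2: if $y,\delta\in Y_0$ and $\langle k_y,\delta\rangle=0$, then $k_{y+\delta}=k_y$.* By controllability, there is a linear map $u\mapsto\delta_u\in C^1_c(0,1)$ with $\int_0^1e^{-As}B\delta_u\,ds=u$. For $r\in[0,1]$, put $k=k_{y+r\delta}$ and $u(r)=\langle k,\delta\rangle$.

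The direction $\delta-\delta_{u(r)}$ lies in the kernel at $y+r\delta$, so (15) gives
$$\partial_\delta k=\partial_{\delta_{u(r)}}k+Nk.$$
On $[0,1]$ the left side is zero and $k=e^{-As}B$ has linearly independent rows. Therefore $N=O(|u(r)|)$, uniformly in $r$. It follows that $\|\partial_rk\|_\infty=O(|u(r)|)$, and so $u'(r)=O(|u(r)|)$. Since $u(0)=0$, we obtain $u\equiv0$ and $\partial_rk\equiv0$.

*Step 3: $k_y(s)=e^{-As}B$ for all $y\in Y_0$.* Since $k_y$ is causal, we may extend $y$ to a compactly supported record and enlarge the horizon $t$. After the support of $y$, the observer converges to $0$. Hence, as $t\to\infty$,
$$J(t-1)\,k_y(t-1+s)\to e^{-As}B\quad\text{uniformly for }s\in[0,1].$$
For large $t$ the rows of $k_y$ are thus independent on $[t-1,t]$. We can choose $y'\in C_c^1(t-1,t)$ with $\langle k_y,y'-y\rangle=0$. Step 2 gives $k_y=k_{y'}$, and $k_{y'}(s)=e^{-As}B$ on $[0,t-1]$.

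*Step 4: the coordinates.* Let $\theta_t(y)=\int_0^te^{A(t-s)}By\,ds$. This linear map sends $Y_0$ onto $\mathbb R^n$. By Step 3,
$$D\mathcal E(y)\delta=J(t)e^{-At}\theta_t(\delta)\qquad(y,\delta\in Y_0).$$
So $\mathcal E=S\circ\theta_t$ on $Y_0$, where $S$ is a $C^2$ local diffeomorphism with $S(0)=0$ and $DS(0)=I$. Delaying the record shows that $S$ does not depend on $t$. The pair $(\theta_t(y),y(t))$ is arbitrary, so differentiation in $t$ gives
$$DS(\theta)(A\theta+By)=F(S(\theta))+K(S(\theta))y\qquad\text{for all }\theta,y.$$

In particular, $S(e^{At}\theta)$ is a trajectory of $F$. If $S(\theta)=S(\theta')$, then $S(e^{At}\theta)=S(e^{At}\theta')$ for all $t$, and injectivity of $S$ near $0$ gives $\theta=\theta'$. Every trajectory of $F$ enters the open set $S(\mathbb R^n)$, and by uniqueness it lies there at all earlier times. Thus $S$ is bijective, and $T=S^{-1}$ satisfies (3).

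Finally, regard $V$ as a function of $x$ and $\theta=T(\mu)$, and put $\hat h=h\circ T^{-1}$. The terms of (12) that are linear in $y$ give
$$B^\top V_\theta=\hat h(\theta)-h(x).\tag{16}$$
Hence $Dh\,K=D\hat h\,B=B^\top V_{\theta\theta}B$ is symmetric. ∎

The Hessian of an endpoint map on the kernel of its differential is a standard object of geometric control [17]. Here it is forced to vanish because the multiplier $V_\mu$ takes every value.

### C. Necessity of the Convexity Condition

In the rest of this section, $V$ and $c_t$ are written in the coordinate $\theta$. We call the observer *uniformly exact* if it is exact for an admissible energy and a family of priors for which $V_{\theta\theta}$, $V_{\theta x}$ and $V_{\theta x}^{-1}$ are bounded.

**Theorem 3.** *Let Assumption 1 hold, and let $T$ be a $C^2$ diffeomorphism satisfying (3) and $T(0)=0$. (By Theorem 2, such a $T$ exists whenever the observer is exact.) The observer is uniformly exact if and only if $T$ is bi-Lipschitz and some pinched $W\in C^2$ satisfies (8).*

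*Proof.* The family in Theorem 1 has $V_{\theta\theta}=\nabla^2W$ and $V_{\theta x}=-D\Psi$, which proves sufficiency. For necessity, we obtain $\nabla^2W$ by averaging $V_{\theta\theta}$ over $x$.

*Step 1: a Hessian inequality.* By Hadamard's global inverse theorem, $x\mapsto z=V_\theta(x,\theta)$ is a diffeomorphism. Write $V_{\theta\theta}=M(\theta,z)$.

Take $y\in C^1$ and a calibrated path from $(\theta_0,z_0)$ to $(\theta_1,z_1)$. Keep the path fixed in (13), and perturb $\theta_0$ by $d$. Then $q$ changes by $\delta q=V_{\theta x}^\top e^{As}d+o(|d|)$, and the integrand lies between $|\delta q|^2/(2b)$ and $|\delta q|^2/(2a)$. Comparing second-order terms gives constants $\alpha,\beta>0$, independent of the path and of $y$, such that
$$\alpha\,\mathcal G_t\preceq M(\theta_0,z_0)-e^{A^\top t}M(\theta_1,z_1)e^{At}-\nabla^2c_t(\theta_0,y)\preceq\beta\,\mathcal G_t,\tag{17}$$
where $\mathcal G_t=\int_0^te^{A^\top s}e^{As}ds$.

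Let $y$ be the noise-free output from $T^{-1}(\theta_0)$. Then $c_t(\cdot,y)$ is minimal at $\theta_0$, so its Hessian there is nonnegative. Letting $t\to\infty$ in (17) gives $M\succeq\alpha\mathcal G_\infty\succ0$. At $\theta=T(x)$ we have $V_{\theta x}=-M\,DT$, so $T$ is bi-Lipschitz.

*Step 2: averaging.* By (14), $z_1=e^{-A^\top t}(z_0-\nabla c_t(\theta_0,y))$. The maps $z\mapsto e^{A^\top t}z+d$, with $t\in\mathbb R$ and $d\in\mathbb R^n$, form a solvable group. Every action of a solvable group has an invariant mean, that is, an invariant positive linear functional on the bounded functions that sends $1$ to $1$ [18].

Let $\bar M(\theta)$ be the mean of $M(\theta,\cdot)$. It is bounded and uniformly positive definite. By Lemma 2(a), (17) holds for every $z_0$. It therefore holds with $\bar M$ in place of $M$.

*Step 3: $\bar M$ is a Hessian.* For each $t>0$, choose $C^1$ records $y_{t,d}$, linear in $d$, with $\theta_t(y_{t,d})=d$. The averaged inequality gives
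$$\bar M(\theta)-e^{A^\top t}\bar M(e^{At}\theta+d)e^{At}=\nabla^2c_t(\theta,y_{t,d})+O(t),$$
uniformly in $\theta$ and $d$. Taking $\theta=0$ and $t\to0$ shows that $\bar M$ is a uniform limit of continuous functions, hence continuous. The same identity then shows that $\bar M(\cdot)-\bar M(\cdot+d)$ is a locally uniform limit of Hessians.

The distributions $\partial_k\bar M_{ij}-\partial_i\bar M_{kj}$ are thus translation invariant, and so constant. Testing against $\psi(\theta/r)$ with $r\to\infty$ shows that the constants vanish, since $\bar M$ is bounded. Hence $\bar M=\nabla^2W$ for a pinched $W\in C^2$, which we normalize by $\nabla W(0)=0$.

*Step 4: verification of (8).* By (16), $B^\top\bar M=D\hat h$, so $B^\top\nabla W=\hat h$. With $y=0$ we then have
$$W(\theta)-W(e^{At}\theta)-c_t(\theta,0)=\int_0^tU(e^{As}\theta)\,ds.$$
The Hessian of the left side lies between $\alpha\mathcal G_t$ and $\beta\mathcal G_t$. Dividing by $t$ and letting $t\to0$ shows that $U$ is pinched. ∎

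### D. Quadratic Energies and the KBK Filter

**Theorem 4.** *Let Assumption 1 hold and let $Df(0)$ be Hurwitz. Suppose that the observer is uniformly exact for an energy that is a quadratic form in $w$, with arbitrary state-dependent coefficients. Then $DT\,f=\Lambda T$ and $h=CT$ for constant matrices $\Lambda$ and $C$, and the observer is a stationary KBK filter.*

*Proof.* Take $W$ and $U$ from the proof of Theorem 3. We first show that $U$ is quadratic.

Put $Z(x,\theta)=W(\theta)-V(x,\theta)$, $\pi=Z_\theta$ and $q=-Z_x$. At fixed $x$, the map $\theta\mapsto q$ is a bi-Lipschitz bijection, and $\pi$ is Lipschitz in $\theta$. Equations (16) and (12) become
$$B^\top\pi=h(x),\qquad H(\theta,\pi):=\pi\cdot A\theta+U(\theta)=q\cdot f(x)+\ell^*(x,q)-\tfrac12|h(x)|^2.$$
Thus $H$ is a quadratic polynomial in $q$ at fixed $x$.

Let $\mathcal S$ be the space of vectors $d$ for which there is a constant vector $\lambda$ such that $\pi\cdot d+\lambda\cdot\theta$ is affine in $q$:
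$$\pi\cdot d+\lambda\cdot\theta=k(x)\cdot q+e(x).$$
It contains the columns of $B$. We claim that $d\in\mathcal S$ implies that $\nabla U\cdot d$ is affine and that $Ad\in\mathcal S$.

The field $k=V_{\theta x}^{-1}(Z_{\theta\theta}d+\lambda)$ is continuous and bounded. Let $x_s$ be an integral curve of $k$ starting at $x$. Integrating the last display along $(x_s,\theta+sd)$ gives
$$Z(x_s,\theta+sd)=Z(x,\theta)-s\lambda\cdot\theta+e_s(x),$$
with $e_s(x)$ independent of $\theta$.

The $\theta$-derivative of this identity shows that $\pi$ changes to $\pi-s\lambda$. Since $x\mapsto Z_\theta(x,\theta)$ is a diffeomorphism, $x\mapsto x_s$ is a $C^1$ diffeomorphism, and $e_s$ is $C^1$. The $x$-derivative then shows that the new value of $q$ is an affine function of the old one. Hence $H(\theta+sd,\pi-s\lambda)-H(\theta,\pi)$, which equals
$$s\,\pi\cdot Ad-s\lambda\cdot A(\theta+sd)+U(\theta+sd)-U(\theta),\tag{18}$$
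is a polynomial in $q$. It has linear growth, so it is affine in $q$. The same is true of its derivative at $s=0$,
$$\pi\cdot Ad-\lambda\cdot A\theta+\nabla U(\theta)\cdot d.\tag{19}$$

Subtracting $s$ times (19) from (18) shows that $\mathcal D_U(\theta+sd,\theta)$ is affine in $q$. It is bounded, so it does not depend on $\theta$. Therefore $U+s\nabla U\cdot d$ is convex for every real $s$, which forces $\nabla U\cdot d$ to be affine. Now (19) shows that $Ad\in\mathcal S$, proving the claim.

By controllability $\mathcal S=\mathbb R^n$. Since $U$ and $\nabla U$ vanish at $0$, we get $U=\frac12|\theta|_G^2$ with $G\succ0$. By (4) and (10), the graph of $\nabla W$ is invariant, in both time directions, under the linear Hamiltonian system
$$\dot\tau=A\tau+BB^\top\xi,\qquad\dot\xi=-A^\top\xi-G\tau .$$
Since $Df(0)$ is Hurwitz, the part of the graph near $0$ lies in the stable subspace, whose dimension is at most $n$. It is thus an open piece of that subspace, and invariance shows that the graph equals the subspace.

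So $\nabla W(\theta)=P\theta$ with $P\succ0$. Put $C=B^\top P$, $\Lambda=A+BC$ and $R=P^{-1}GP^{-1}$. Then $h=CT$, equation (4) becomes $DT\,f=\Lambda T$, and (8) becomes (7). ∎

## IV. Computation of the Eigenfunctions and Existence of Exact Filters

We now show that the rigidity of Theorem 4 does not survive a small relative change of the energy.

**Assumption 2** (strong differential observability). The maps $f,h$ are smooth. For some $m$, the map $\mathcal O=(h,L_fh,\dots,L_f^{m-1}h)$ of successive Lie derivatives is injective, with injective Jacobian, on a compact region of interest.

Under this assumption $L_f^mh=\varphi\circ\mathcal O$ near the region, for some smooth compactly supported $\varphi$. The map $\mathcal O$ therefore embeds the noise-free dynamics in the canonical form
$$\dot x=A_0x+E\varphi(x)+w,\qquad y=Cx+v,\tag{20}$$
where $x=(x_1,\dots,x_m)\in\mathbb R^{mp}$, $A_0x=(x_2,\dots,x_m,0)$, $Cx=x_1$, and $E$ injects into the last block. If $mp$ equals the original dimension, this is a change of coordinates. Otherwise it is a lifting, and the noise $w$ acts on all the lifted coordinates.

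In this section $f$ and $h$ refer to (20). We need only that $\varphi$ is smooth, with bounded derivatives of orders $0$ to $3$. No condition is placed on its equilibria or attractors.

We use the usual high-gain scaling [19]. Fix any $R_1\succ0$, and let $\Sigma_1\succ0$ solve
$$A_0\Sigma_1+\Sigma_1A_0^\top+R_1-\Sigma_1C^\top C\Sigma_1=0.\tag{21}$$
Then $A_1=A_0-\Sigma_1C^\top C$ is Hurwitz. For $\gamma\ge1$, put $\Delta=\operatorname{diag}(\gamma I_p,\dots,\gamma^mI_p)$ and
$$R=\Delta R_1\Delta,\quad P=\gamma\Delta^{-1}\Sigma_1^{-1}\Delta^{-1},\quad B=P^{-1}C^\top=\Delta\Sigma_1C^\top,\quad A=A_0-BC,\quad G=PRP.$$
Then (7) holds with $\Lambda=A_0$, and $A=\gamma\Delta A_1\Delta^{-1}$.

Up to a common factor, these weights describe a sensor of covariance $\gamma^{-2m}I$ and a bounded process covariance. Large $\gamma$ is thus the regime of an accurate sensor. Below, $c$ and all $O(\cdot)$ bounds are uniform in $\gamma$ and in all variables.

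### A. Path-Integral Formula

Let $s_t$ be the flow of $f$. We use the integral formula of [10] and record the estimates that we need.

**Lemma 3.** *For large $\gamma$, the map*
$$T(x)=x+\eta(x),\qquad\eta(x)=-\int_0^\infty e^{At}E\varphi(s_{-t}(x))\,dt,\tag{22}$$
*is a bi-Lipschitz $C^3$ diffeomorphism with $DT\,f=AT+Bh$. Moreover, $h(T^{-1}(\theta))=C\theta+g(\theta)$, and*
$$\|\eta\|_{C^3}\le c/\gamma,\qquad\|\Delta^{-1}DT\Delta-I\|\le c/\gamma,\qquad\|g\|_{C^3}\le c\gamma^{-m}.\tag{23}$$

*Proof.* The first three derivatives of $s_{-t}$ are bounded by $ce^{ct}$, and
$$\Delta^{-1}e^{At}E=\gamma^{-m}e^{\gamma A_1t}E.$$
For large $\gamma$ the integral therefore converges in $C^3$, and $\|\Delta^{-1}\eta\|_{C^3}\le c\gamma^{-m-1}$. This gives the first two estimates. In particular, $T$ is a diffeomorphism whose inverse has uniformly bounded derivatives of orders $1$ to $3$. The third estimate follows from $g=-C\eta\circ T^{-1}$.

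Differentiating (22) along the flow gives $D\eta\,f=A\eta-E\varphi$. Hence $DT\,f=A_0x+A\eta=AT+Bh$. ∎

### B. One Output

**Theorem 5.** *Let $p=1$ and let $\mathcal X\subset\mathbb R^m$ be compact. For every sufficiently large $\gamma$, there is a system $(\tilde f,\tilde h)$ that coincides with (20) on a neighborhood of $\mathcal X$ and satisfies the hypotheses of Theorem 1, with $T$ given by (22). Its energy (9) satisfies*
$$(1-c/\gamma)R^{-1}\preceq\ell_{ww}(x,w)\preceq(1+c/\gamma)R^{-1}\qquad\text{for all }x,w.$$

*Proof.* The $(m,m)$ entry of (21) gives $(\Sigma_1C^\top)_m^2=(R_1)_{mm}>0$. So the last component $B_m$ of $B$ is a nonzero constant times $\gamma^m$, and $\bar B=B/B_m$ is bounded.

Fix a smooth compactly supported cutoff $\chi$ that equals $1$ within distance $1$ of $\mathcal X$. Define
$$\zeta(\theta)=\frac{\chi(\theta)}{B_m}\int_0^{\theta_m}g(\theta-s\bar B)\,ds,\qquad W(\theta)=\tfrac12|\theta|_P^2+\zeta(\theta).$$
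Then $\|\zeta\|_{C^3}\le c\gamma^{-2m}$, and $B\cdot\nabla\zeta=g$ in the interior of $\{\chi=1\}$. Put
$$\tilde h=B^\top\nabla W\circ T,\qquad\tilde f=(DT)^{-1}(AT+B\tilde h).$$
By Lemma 3, these agree with $h$ and $f$ near $\mathcal X$.

Using (7), the potential in (8) is
$$U(\theta)=\tfrac12|\theta|_G^2-\nabla\zeta\cdot A_0\theta-\tfrac12(B\cdot\nabla\zeta)^2 .$$
The last two terms are $O(\gamma^{-2m})$ in $C^2$, because $\zeta$ has fixed compact support and $|B|\le c\gamma^m$. Since $\|\Delta\|=\gamma^m$,
$$\Delta\nabla^2W\Delta=\gamma\,\Sigma_1^{-1}+O(1),\qquad\Delta\nabla^2U\Delta=\gamma^2\,\Sigma_1^{-1}R_1\Sigma_1^{-1}+O(1).$$
Both potentials are therefore pinched for large $\gamma$.

By (23), $\Delta D\Psi\Delta=\gamma\Sigma_1^{-1}+O(1)$. By (9), $\ell_{ww}=D\Psi^\top(\nabla^2U)^{-1}D\Psi$, with $\nabla^2U$ evaluated at $\nabla U^*(u)$. Hence $\Delta\ell_{ww}\Delta=R_1^{-1}+O(1/\gamma)$, which is the claim. ∎

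**Remark 1.** The minimization in (5) runs over all paths of the extended system, and the measurement cost remains exactly quadratic. Whenever the minimizing path stays in $\mathcal X$, it is also optimal among the paths of (20) in $\mathcal X$.

### C. Several Outputs

For $p\ge2$, the symmetry condition of Theorem 2 is an obstruction, as Example 3 below shows. It disappears if the two noises may interact weakly in the cost. Let
$$L_R(x,w,y)=\tfrac12|w|^2_{R^{-1}}+\tfrac12|y-h(x)|^2$$
be the Gaussian running cost.

**Theorem 6.** *Consider (20) with any $p$. Let $T$ be given by (22), and let $V(x,\mu)=\frac12|T(x)-T(\mu)|_P^2$. For every sufficiently large $\gamma$, there is a continuous running cost $L(x,w,y)$, convex in $w$, such that*
$$|L-L_R|\le(c/\gamma)L_R$$
*and the following holds. If $L$ replaces the integrand of (5), then (6) holds for all $\mu$ and all continuous $y$, where $\hat x=T^{-1}(\theta)$, $\dot\theta=A\theta+By$ and $\theta(0)=T(\mu)$.*

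*Proof.* Put
$$\tau=T(x),\quad e=\theta-\tau,\quad v=y-h(x),\quad r=y-C\theta,\quad\nu=v-Ce=r-g(\tau).$$
Let $\rho=\gamma^{1-m}$ and $\sigma(r)=\chi(r/\rho)\,r$, where $0\le\chi\le1$ is a smooth compactly supported cutoff equal to $1$ on the unit ball. Define
$$\kappa(\theta,y)=\tfrac12|r|^2-\sigma(r)\cdot g(\theta)+\tfrac12|g(\theta)|^2,\qquad\Omega=\kappa-\tfrac12|\nu|^2.$$
Along any path, $\dot e=Ae+Bv-DT\,w$. By (7),
$$\dot V+\kappa=\Xi(\theta;x,w,y):=\tfrac12|v|^2-e^\top P\,DT\,w-\tfrac12|e|_G^2+\Omega .\tag{24}$$
We set $L=\max_\theta\Xi$. It is convex in $w$ because $\Xi$ is affine in $w$.

Two estimates on $\Omega$ are needed. For every vector $d$, the scaling gives
$$|Cd|\le c|d|_G,\qquad|d|\le c\gamma^{m-1}|d|_G.\tag{25}$$
First, $\Omega$ equals $-\sigma(r)\cdot g(\theta)+\frac12|g(\theta)|^2$ plus an affine function of $\theta$. We have $|D^j\sigma|\le c\rho^{1-j}$ for $j=0,1,2$. With (23) and (25), this gives
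$$|d^\top\Omega_{\theta\theta}d|\le c\big(\gamma^{-m}\rho^{-1}+\gamma^{-1}+\rho\gamma^{m-2}\big)|d|_G^2\le(c/\gamma)|d|_G^2.$$
So $\Xi$ is strongly concave in $\theta$ for large $\gamma$, and $L$ is finite and continuous.

Second, let $\delta=g(\theta)-g(\tau)$, so that $|\delta|\le(c/\gamma)|e|_G$. Then
$$\Omega=\tfrac12|\nu-\delta|^2-\tfrac12|\nu|^2+(r-\sigma(r))\cdot g(\theta).$$
The last term vanishes unless $|r|>\rho$. In that case $|g|\le(c/\gamma)|r|$, and so $|r|\le2|\nu|$. Since $|\nu|\le|v|+c|e|_G$, we obtain in all cases
$$|\Omega|\le(c/\gamma)\big(|v|^2+|e|_G^2\big).$$
Maximizing (24) over $e$ now shows that $L$ is within a factor $1\pm c/\gamma$ of $\frac12|v|^2+\frac12|DT\,w|^2_{R^{-1}}$. By (23), the same holds with $w$ in place of $DT\,w$.

By (24), every path ending at $x$ costs at least $V(x,\hat x(t))+\int_0^t\kappa\,ds$. By concavity, equality holds if $\Xi_\theta=0$ along the path, that is, if
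$$w=(P\,DT)^{-1}(\Omega_\theta-Ge).$$
This feedback is continuous and has linear growth in $x$. The state equation can therefore be solved backward from any endpoint, and the bound is attained. ∎

**Corollary 1.** *In the setting of Theorem 5 or Theorem 6, let $\mathcal V$ be the explicit value function. Let $\mathcal V_R$ be Mortensen's value function for the same system and prior, with the Gaussian cost $L_R$. Then*
$$(1-c/\gamma)\,\mathcal V_R\le\mathcal V\le(1+c/\gamma)\,\mathcal V_R$$
*for all states, horizons and continuous records, with one constant $c$.*

*Proof.* All terms of the cost are nonnegative, so the inequalities hold path by path. ∎

## V. Examples

### A. Example 1: A Bistable System

Let $f(x)=\tanh x-x/2$ and $h(x)=\tanh x+x/2$. There are three equilibria. An eigenfunction of $f$ with nonzero eigenvalue vanishes at all of them, so the KBK construction is not available globally.

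However, (4) holds with $T(x)=x$, $A=-1$ and $B=1$. The potential $W=\log\cosh x+x^2/4$ is pinched, and $U=\frac12(x^2-f^2)$. We have $|f'|\le\frac12$ and $ff''\le|x|/\cosh^2x\le\frac12$. So $U''=1-f'^2-ff''$ is bounded and at least $\frac14$.

By Theorem 1, $\dot{\hat x}=-\hat x+y$ is an exact minimum-energy filter on the whole line, including transitions between the two wells. No high-gain limit or modification of the system is involved.

### B. Example 2: Constant-Gain Observers of the Pendulum

If $K$ is constant, (3) gives $T(x+Ks)=T(x)+Bs$. Then $DT$ is constant along the range of $K$, and $F=(DT)^{-1}AT$ is affine along it.

Take $f=(x_2,-\sin x_1)$, $h=x_1$ and $K=(k_1,k_2)^\top$, with $k_1>0$ and $k_2>1$. The drift $F$ is the damped oscillator
$$\ddot x_1+k_1\dot x_1+k_2x_1+\sin x_1=0,$$
whose potential is strongly convex. Also $\det[B,AB]=-|K|^2\neq0$, so Assumption 1 holds. But $F$ is not affine along $K$. By Theorem 2, none of these observers is exact for any admissible energy, however large the gain.

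### C. Example 3: The Obstruction for Two Outputs

Let $n=p=2$, $h(x)=x$, and let $f$ be smooth. Suppose that an observer satisfying Assumption 1 is exact. Differentiating (16) shows that $B$ is invertible, and by Theorem 2 the matrix $K^{-1}=B^{-1}DT$ is symmetric. Hence $B^{-1}T=\nabla\psi$ with $\psi\in C^4$, and
$$f=(\nabla^2\psi)^{-1}\big(B^{-1}AB\nabla\psi+x\big),\qquad B=\nabla^2\psi(0)^{-1},\quad A=Df(0)-B.$$
Given $Df(0)$, the $14$ quadratic and cubic Taylor coefficients of $f$ are thus smooth functions of the $12$ coefficients of $\psi$ of degrees $2$, $3$ and $4$. They lie in a set of measure zero. This is why Theorem 6 uses a coupled cost.

## VI. Conclusion

We studied which time-invariant, full-order observers solve a minimum-energy estimation problem exactly. Under Assumption 1, all of them are linear filters in the Koopman eigenfunctions of their own drift. Under uniform bounds on the priors they are characterized by the convexity condition (8), and for quadratic energies and exponentially stable equilibria they reduce to the stationary KBK filter. For strongly differentially observable systems at high gain, an arbitrarily small relative change of the energy makes an exact filter available, after extension outside a prescribed compact set.

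These results concern the deterministic problem (5). We do not claim that $e^{-\mathcal V}$ is the posterior density of a stochastic model. The corresponding classification for filters whose order exceeds the state dimension remains open.

## References

[1] R. E. Kalman and R. S. Bucy, "New results in linear filtering and prediction theory," *J. Basic Eng.*, vol. 83, pp. 95–108, 1961.

[2] R. E. Mortensen, "Maximum-likelihood recursive nonlinear filtering," *J. Optim. Theory Appl.*, vol. 2, pp. 386–394, 1968.

[3] A. J. Krener, "The convergence of the minimum energy estimator," in *New Trends in Nonlinear Dynamics and Control and their Applications*. Springer, 2003.

[4] V. E. Beneš, "Exact finite-dimensional filters for certain diffusions with nonlinear drift," *Stochastics*, vol. 5, pp. 65–92, 1981.

[5] M. Hazewinkel and S. I. Marcus, "On Lie algebras and finite dimensional filtering," *Stochastics*, vol. 7, pp. 29–62, 1982.

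[6] I. Mezić, "Spectrum of the Koopman operator, spectral expansions in functional spaces, and state-space geometry," *J. Nonlinear Sci.*, vol. 30, pp. 2091–2145, 2020.

[7] A. Surana and A. Banaszuk, "Linear observer synthesis for nonlinear systems using Koopman operator framework," *IFAC-PapersOnLine*, vol. 49, no. 18, pp. 716–723, 2016.

[8] U. Vaidya, "Discovering the Kalman-Bucy-Koopman filter," arXiv:2606.30487, 2026.

[9] N. Kazantzis and C. Kravaris, "Nonlinear observer design using Lyapunov's auxiliary theorem," *Syst. Control Lett.*, vol. 34, pp. 241–247, 1998.

[10] V. Andrieu and L. Praly, "On the existence of a Kazantzis–Kravaris/Luenberger observer," *SIAM J. Control Optim.*, vol. 45, pp. 432–456, 2006.

[11] C. L. Galimberti, J. Peralez, D. Astolfi, V. Andrieu, and M. Nadri, "Learning a contracting KKL-observer with local optimal guarantees," arXiv:2605.13453, 2026.

[12] T. Breiten, J. Ramme, and J. Schröder, "Approximations of the Mortensen observer using higher order extended Kalman filters," arXiv:2604.25643, 2026.

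[13] R. E. Kalman, "When is a linear control system optimal?" *J. Basic Eng.*, vol. 86, pp. 51–60, 1964.

[14] R. A. Freeman and P. V. Kokotović, "Inverse optimality in robust stabilization," *SIAM J. Control Optim.*, vol. 34, pp. 1365–1391, 1996.

[15] B. Hassibi, J. Hajar, and R. Ghane, "Beyond quadratic costs in LQR: Bregman divergence control," arXiv:2505.00317, 2025.

[16] D. Brigo, "A finite dimensional filter with exponential conditional density," arXiv:0901.1952, 2009.

[17] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[18] F. P. Greenleaf, *Invariant Means on Topological Groups and Their Applications*. Van Nostrand, 1969.

[19] J.-P. Gauthier, H. Hammouri, and S. Othman, "A simple observer for nonlinear systems: Applications to bioreactors," *IEEE Trans. Autom. Control*, vol. 37, pp. 875–880, 1992.
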